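# Simulating Gaussian measurements from heavy-tailed measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovery guarantees for Gaussian matrices are usually extended to heavy-tailed matrices one algorithm at a time. We show that the Gaussian measurements themselves can be simulated.**

**Let $A\in\mathbb R^{m\times n}$ have iid. centered entries of unknown law, with unit variance and a known bound on the fourth moment, and let $\|x\|_2\le1$. From $m=\mathcal O(m_0\log^2(2m_0))$ measurements $y=Ax$, a randomized polynomial-time algorithm computes a pair within total variation distance $\eta$ of $(G,Gx+\nu z)$, where $G\in\mathbb R^{m_0\times n}$ and $z$ are independent and standard Gaussian. The implied constant is polynomial in the moment bound, $1/\nu$ and $1/\eta$, and independent of $n$ and $x$. Hence, every estimator or test for the noisy Gaussian model can be run on heavy-tailed data.**

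**If a decoder for $m_0$ Gaussian measurements tolerates worst-case $\ell_2$-noise, we recover a fixed signal up to error $\epsilon$ from only $\mathcal O(m_0+\log\log\frac1\epsilon)$ measurements. Here finite variance suffices, and the constant depends on the law and on the decoder's stability constant. Finite variance is necessary, and so is the last term, up to a factor $\log\log\log\frac1\epsilon$.**

## I. Introduction

Compressed sensing is best understood for Gaussian matrices. For heavy-tailed matrices, even basis pursuit can fail unless almost $\log n$ moments are controlled [2], [3]. In [1], a thresholding algorithm based on median-of-means was shown to recover a fixed $s$-sparse unit vector up to error $\epsilon$ from $\mathcal O(s\log(n\log\frac1\epsilon)\log\frac1\epsilon)$ measurements with bounded fourth moments. That work asks which other algorithms can be adapted to heavy tails, and what is gained by using new measurements in every iteration.

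We address both questions without fixing an algorithm or a signal model. The measurements are

$$y=Ax+w,\qquad A\in\mathbb R^{m\times n},\quad \|x\|_2\le 1 .$$

**Assumption H.** The rows $a^{(j)}$ of $A$ are iid. copies of a centered vector $a$ with $E[a_i^2]=1$. Either the entries of $a$ are independent, or its law is invariant under sign changes of individual entries.

The law of $a$ is unknown to our algorithms. All guarantees hold for each fixed $x$, and the algorithms do not depend on $x$.

The main result, Theorem 4, assumes bounded fourth moments and independent noise of known variance. It converts $\mathcal O(m_0\log^2(2m_0))$ measurements into $m_0$ Gaussian measurements with slightly larger Gaussian noise, up to a small error in total variation. Theorem 9 removes the logarithms and the fourth moment for decoders which tolerate worst-case noise. It uses only two batches of measurements for all iterations.

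Earlier work treats particular methods. Robust thresholding is studied in [1], [4], [5], with a growing number of fresh batches. The universality laws in [6], [7] give sharp constants for convex programs and message passing when $m$ is proportional to $n$. Closest to our aim is [8], where a sketch of a tall matrix is shown to be close in total variation to a subgaussian design with covariance about $A^\top A$. This requires full column rank, so $m\ge n$. To our knowledge, no comparable simulation was known for $m\ll n$.

Several ideas are borrowed. Recentering at the current estimate follows [1]. Averaging and rounding were used in [9] to run codes designed for Gaussian noise under other noise. Efficient reductions in total variation were used to prove universality in [10]. Lemma 2 adapts the reverse heat flow of [11] to discrete sums. Rounding in order to reuse randomness or data appears in [12], [13], and our median of vectors is the metric median described in [14].

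Below, $c,C>0$ are absolute constants which may change from line to line, $Z$ is standard normal, and $\phi_s$ is the density of $N(0,s)$. For complex $Y$, we write $Var[Y]=E|Y-EY|^2$. Running times are expected times, in real arithmetic with exact uniform and Gaussian samples.

## II. Gaussian Components of Means

The measurements are processed in groups of $2J$. Within a group, set

$$b^{(j)}=\frac{a^{(2j-1)}-a^{(2j)}}{\sqrt2},\qquad \bar b=\frac1{\sqrt J}\sum_{j=1}^J b^{(j)} .$$

The same linear combination of the entries of $y$ gives the *merged measurement* $\bar y=\langle\bar b,x\rangle+\bar w$. If $E[a_i^4]\le\sigma^2$, then $E[b_i^4]\le2\sigma^2$.

Let $\mathcal M$ be the collection of all magnitudes $|b_i^{(j)}|$. Given $\mathcal M$, the $\bar b_i$ are independent, and each is a sum of known numbers with independent uniform signs. Its conditional law can therefore be sampled without knowing the law of $a$.

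The first lemma turns an almost Gaussian variable into an exactly Gaussian one. Here $W_2$ is the quadratic Wasserstein distance.

**Lemma 1.** *Let $X_1,\dots,X_Q\sim\mu$ and $Z_1,\dots,Z_Q\sim N(0,1)$ be independent. Let $g$ be the $Z_q$ whose rank equals the rank of $X_1$ among $X_1,\dots,X_Q$, with ties broken at random. Then $g\sim N(0,1)$ and*

$$E(X_1-g)^2\le 2W_2^2(\mu,N(0,1))+CQ^{-1/2}.$$

*Proof.* The rank is uniform and independent of both ordered samples. Hence $g\sim N(0,1)$ and $E(X_1-g)^2=\frac1Q\sum_qE(X_{(q)}-Z_{(q)})^2$.

Couple each $X_q$ optimally with a standard normal $Z_q'$, independently of everything else. Sorting decreases Euclidean distances, so $\frac1Q\sum_qE(X_{(q)}-Z'_{(q)})^2\le W_2^2(\mu,N(0,1))$. Let $F,F'$ be the empirical distribution functions of the two Gaussian samples. Since $(u-v)^2\le4|\int_u^v|t|\,dt|$,

$$\frac1Q\sum_q(Z_{(q)}-Z'_{(q)})^2\le4\int|t|\,|F(t)-F'(t)|\,dt .$$

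Finally, $E|F(t)-F'(t)|\le(2P(Z>|t|)/Q)^{1/2}$. □

Applied to $\bar b_i$, Lemma 1 leaves an error with variance $\mathcal O(\sigma^2/J)$ which depends on $g$. Hiding $m_0$ such errors under Gaussian noise would take $J$ of order $m_0$, and thus $m_0^2$ measurements.

Instead, we keep an error of constant size and make it independent of $g$. A discrete variable has no independent Gaussian summand. However, at the frequencies which survive the addition of noise, it behaves as if it had one.

**Lemma 2.** *Let $0<\delta\le\frac12$, $\rho^2=1-\delta^2$ and $d\in\mathbb N$. Let $S=\sum_j\pm\alpha_j$ have independent uniform signs, where*

$$V:=\sum_j\alpha_j^2\in[1-\tfrac{\delta^2}2,1],\qquad \sum_j\alpha_j^4\le c\,\delta^8d^{-2}.$$

*From $S$ and the $\alpha_j$, one can sample in polynomial time a variable $X$ with $E[X^4]\le C$ such that, for all $|t|\le\sqrt d/\delta$,*

$$d_{TV}(X,N(0,\rho^2))+Var\big[E[e^{\mathrm it(S-X)}\mid X]\big]\le C\delta^{-1}e^{-cd}.$$

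*Proof.* Call a quantity *negligible* if its modulus is at most $C\delta^{-1}e^{-cd}$. Set

$$r=\sqrt d,\qquad T=18r/\delta^2,\qquad D=V-\rho^2\in[\tfrac{\delta^2}2,\delta^2],\qquad \lambda=\rho^2/V\in[\tfrac34,1].$$

By the maximum principle, a polynomial $p$ of degree at most $\ell d$ which is bounded by $B$ on the disc $|z|\le4r$ fulfills

$$|p(z)|\le B\max\{1,|z|/4r\}^{\ell d}\le Be^{\ell|z|^2/32},\qquad z\in\mathbb C.\tag{1}$$

– **Step I: Construction.** Write $Ee^{\mathrm i\xi S}=\prod_j\cos(\alpha_j\xi)=e^{-V\xi^2/2}\Theta(\xi)$. For $|z|\le1$, we have $|\log\cos z+z^2/2|\le|z|^4$. By assumption, $(2T)^4\sum_j\alpha_j^4\le\frac14$, so $|\Theta-1|\le\frac12$ on the disc $|\xi|\le2T$. For $j\ge1$, the $j$-th Taylor coefficient of $\Theta$ thus has modulus at most $\frac12(2T)^{-j}$. The Taylor polynomial $\Theta_d$ of degree $d$ is real and even, and

$$|\Theta_d|\le\tfrac32,\qquad|\Theta-\Theta_d|\le2^{-d}\qquad\text{for }|\xi|\le T.\tag{2}$$

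For $s\in\{D,V\}$, define the real polynomial

$$p_s(z)=E\,\Theta_d\big(Z/\sqrt s+\mathrm iz/s\big).$$

Completing the square shows that $\phi_sp_s$ has Fourier transform $e^{-s\xi^2/2}\Theta_d(\xi)$. Therefore,

$$\phi_{\rho^2}*(\phi_Dp_D)=\phi_Vp_V.\tag{3}$$

For $j\le d$ and complex $|z|\le8r$, the $L_j$-norm of $Z/\sqrt s+\mathrm iz/s$ is at most $\sqrt2r/\delta+16r/\delta^2\le T$. The coefficient bound then gives

$$|p_s(z)-1|\le\tfrac12\qquad\text{for }|z|\le8r.\tag{4}$$

Let

$$k_0(u|z)=\frac{\phi_{\rho^2}(u)\phi_D(z-u)}{\phi_V(z)}=\frac1\lambda\phi_{D/\lambda}(z-u/\lambda).$$

As a function of $u$, this is the density of $N(\lambda z,\lambda D)$. Let $\tilde p_D$ be $p_D$ clipped to $[\frac12,\frac32]$. Given $S=z$, sample $X$ from

$$k(u|z)=k_0(u|z)\,\tilde p_D(z-u)/h(z),$$

where $h(z)\ge\frac12$ is the normalizing constant. Rejection sampling from $k_0$ accepts with probability at least $\frac13$. Since $k\le3k_0$, and $\lambda S+\sqrt{\lambda D}Z$ is subgaussian with variance proxy $\rho^2$, we get $E[X^4]\le C$ and $P(|X|>r)\le6e^{-d/2}$.

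– **Step II: The main estimate.** Let $\chi(t)=e^{-Dt^2/2}\Theta_d(t)$. We claim that, for $|u|\le r$ and $|t|\le r/\delta$,

$$E\big[e^{\mathrm it(S-u)}k(u|S)\big]-\chi(t)\phi_{\rho^2}(u)\quad\text{is negligible.}\tag{5}$$

Let $\Pi$ be the Taylor polynomial of $1/p_V$ of degree $d$. By (4), $|\Pi-1/p_V|\le2^{1-d}$ and $|\Pi|\le3$ on the disc $|z|\le4r$. Define

$$F(z)=e^{\mathrm it(z-u)}k_0(u|z)\,p_D(z-u)\,\Pi(z).$$

The claim follows from three comparisons.

*(a) The difference $F(z)-e^{\mathrm it(z-u)}k(u|z)$ is negligible for all real $z$.*

Let $|z|\le2r$ and $H\sim N((1-\lambda)z,\lambda D)$. Then $h(z)=E\tilde p_D(H)$, while $p_V(z)=Ep_D(H)$ by (3). As $|EH|\le r/2$ and $Var[H]\le\frac14$, (1) and (4) yield

$$|h(z)-p_V(z)|\le3E\big[e^{H^2/32}\mathbf 1\{|H|>8r\}\big]\le Ce^{-d}.$$

Moreover, $\tilde p_D(z-u)=p_D(z-u)$ and $k_0\le C/\delta$, which settles this case.

For $|z|>2r$, we have $|z-u/\lambda|\ge|z|/3$ and $D/\lambda\le\frac13$. Hence $k_0(u|z)\le C\delta^{-1}e^{-z^2/6}$. By (1), both terms are at most $C\delta^{-1}e^{-z^2/10}$. These bounds also give $\|F\|_{L_1}\le C/\delta$.

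*(b) The difference $EF(S)-\int F\phi_Vp_V$ is negligible.*

By Fourier inversion, it equals

$$\frac1{2\pi}\int\hat F(\xi)\,e^{-V\xi^2/2}\,(\Theta-\Theta_d)(\xi)\,d\xi .$$

The range $|\xi|\le T$ is negligible by (2). On the remaining range, $e^{-V\xi^2/2}|\Theta-\Theta_d|\le\frac52$ by (1). To bound $\hat F$, shift its contour of integration by $\pm\mathrm ir$. Since $|k_0(u|z\pm\mathrm ir)|\le e^{d/\delta^2}k_0(u|z)$,

$$|\hat F(\xi)|\le Ce^{d/\delta^2-r|\xi-t|}\int k_0(u|z)e^{(z^2+r^2)/16}dz\le Ce^{2d/\delta^2-r|\xi-t|}.$$

For $|\xi|>T$, we have $|\xi-t|\ge|\xi|/2$. This range thus contributes at most $Ce^{-7d/\delta^2}$.

*(c) The difference $\int F\phi_Vp_V-\chi(t)\phi_{\rho^2}(u)$ is negligible.*

It equals

$$\phi_{\rho^2}(u)\int e^{\mathrm it(z-u)}\phi_D(z-u)\,p_D(z-u)\,(\Pi p_V-1)(z)\,dz .$$

The polynomial in the integrand has degree at most $3d$ and is bounded by $C2^{-d}$ on the disc $|z|\le4r$. This handles $|z|\le2r$. For $|z|>2r$, combine (1) with $\phi_D(z-u)\le C\delta^{-1}e^{-z^2/2}$.

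– **Step III: Conclusion.** We have $|\chi(t)|\le\frac32$, and the tails $|u|>r$ are negligible by Step I. Hence the modulus of (5) has a negligible integral over $u\in\mathbb R$. For $t=0$, this is the bound on the total variation distance.

In general, the first term of (5) is $E[e^{\mathrm it(S-X)}|X=u]$ times the density of $X$ at $u$. It follows that $E\big|E[e^{\mathrm it(S-X)}|X]-\chi(t)\big|$ is negligible. As both terms are bounded, so is the variance. □

Algorithm 1 applies both lemmas to every coordinate. Large entries are left out of $S$. Given $\mathcal M$, they are independent of $S$ and simply become part of the noise.

---

**Algorithm 1** One Gaussian row from $2J$ measurements

**Input:** A group of $2J$ measurements; parameters $\sigma,\delta,\eta_0$.
**Output:** A row $g\in\mathbb R^n$ and a measurement $\vartheta\in\mathbb R$.

1. Set $\rho^2=1-\delta^2$, $\Delta=c(\delta\eta_0)^6$, $d=\lceil C\log\frac1\Delta\rceil$ and $Q=\lceil1/\Delta\rceil$.
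2. For every $i\in[n]$:
   - Collect indices $j$ with $(b_i^{(j)})^2\le8\sigma^2/\delta^2$ in a set $I$, in increasing order, until $\frac1J\sum_{j\in I}(b_i^{(j)})^2\ge1-\frac{\delta^2}2$.
   - If this level is not reached, call $i$ *bad* and draw $g_i\sim N(0,1)$ independently.
   - Otherwise, obtain $X$ from $S=J^{-1/2}\sum_{j\in I}b_i^{(j)}$ by Lemma 2. Obtain $g_i$ from $X/\rho$ by Lemma 1, generating the other $Q-1$ copies with new signs.
3. Return $g$ and $\vartheta=(\bar y+\delta Z)/\rho$ with an independent $Z$.

---

**Theorem 3.** *Assume H with $E[a_i^4]\le\sigma^2$. Let the entries of $w$ be iid., centered and independent of $A$, with $E[w_j^2]=\omega^2\le1$. Let $\delta\in(0,\frac12]$, $\eta_0\in(0,1)$ and*

$$J\ge C\sigma^2\delta^{-10}\log^2\tfrac1{\delta\eta_0}.$$

*Then Algorithm 1 returns $g\sim N(0,I_n)$. For every $\|x\|_2\le1$, the joint law of $g$ and $e:=\vartheta-\langle g,x\rangle$ is within total variation distance $\eta_0$ of the product of its marginals.*

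*Proof.* Given $\mathcal M$, the pairs $(\bar b_i,g_i)$ are independent and each $g_i$ is standard normal. Hence $g\sim N(0,I_n)$, independently of $\mathcal M$.

– **Step I: One coordinate.** The variable $Y=b_i^2\mathbf 1\{b_i^2\le8\sigma^2/\delta^2\}$ has $EY\ge1-\delta^2/4$ and $EY^2\le2\sigma^2$. The Chernoff bound with $e^{-u}\le1-u+u^2/2$ for $u\geq0$ gives

$$P(i\text{ is bad})\le e^{-J\delta^4/(64\sigma^2)}\le\Delta .$$

Condition on $\mathcal M$, and suppose that $i$ is not bad. The squared weights of $S$ are at most $8\sigma^2/(\delta^2J)$. Lemma 2 therefore applies, and its bound is at most $\Delta$. A maximal coupling and Cauchy–Schwarz give $W_2^2(X/\rho,N(0,1))\le C\sqrt\Delta$. By Lemma 1, $E(X-\rho g_i)^2\le C\sqrt\Delta$.

Let $\Phi(t)=E[e^{\mathrm it(S-\rho g_i)}|g_i]$. Replacing $\rho g_i$ by $X$ in the exponent changes $\Phi(t)$ by at most $C|t|\Delta^{1/4}$ in $L_2$. Since $S\to X\to g_i$ is a Markov chain and conditioning reduces variance,

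$$Var[\Phi(t)]^{1/2}\le\Delta^{1/2}+C|t|\Delta^{1/4},\qquad|t|\le\sqrt d/\delta .$$

For $|t|\ge t_0:=\Delta^{1/4}$, this yields

$$Var[\Phi(t)]\le Ct^2\sqrt\Delta.\tag{6}$$

For smaller $t$, expand $\Phi(t)=1+\mathrm itE[S-\rho g_i|g_i]+R_t$, where $\|R_t\|_{L_2}\le Ct^2$. At $t=t_0$, (6) shows that $E[S-\rho g_i|g_i]$ has standard deviation at most $C\Delta^{1/4}$. The expansion then gives (6) for $|t|<t_0$ as well.

Now let $\Phi_i(t)=E[e^{\mathrm it(\bar b_i-\rho g_i)}|g_i,\mathcal M]$. The term $\bar b_i-S$ only contributes a factor of modulus at most one which is determined by $\mathcal M$. For bad $i$, the conditional variance of $\Phi_i(t)$ is at most $t^2$. Altogether,

$$E\,Var[\Phi_i(t)|\mathcal M]\le Ct^2\sqrt\Delta,\qquad|t|\le\sqrt d/\delta.\tag{7}$$

– **Step II: All coordinates.** We have $\rho e=\langle\bar b-\rho g,x\rangle+\bar w+\delta Z$. Given $(g,\mathcal M)$, its characteristic function is

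$$e^{-\delta^2t^2/2}\,E[e^{\mathrm it\bar w}]\prod_i\Phi_i(tx_i).$$

Independent variables with $|Y_i|\le1$ fulfill

$$Var\Big[\prod_iY_i\Big]=\prod_iE|Y_i|^2-\prod_i|EY_i|^2\le\sum_iVar[Y_i].$$

The bounds (7) thus add up with weights $x_i^2$, so the dimension does not appear.

Let $f_1$ and $f_0$ be the densities of $\rho e$ given $(g,\mathcal M)$ and given $\mathcal M$. By Plancherel's theorem,

$$E\|f_1-f_0\|_{L_2}^2\le C\sqrt\Delta\int t^2e^{-\delta^2t^2}dt+\int_{|t|>\sqrt d/\delta}e^{-\delta^2t^2}dt\le C\sqrt\Delta\,\delta^{-3}.$$

Since $E[e^2]\le C$, Cauchy–Schwarz on $[-B,B]$ and Chebyshev's inequality outside give

$$E\|f_1-f_0\|_{L_1}\le C\sqrt B\,\Delta^{1/4}\delta^{-3/2}+CB^{-2}.$$

For $B=C\eta_0^{-1/2}$ and our choice of $\Delta$, this is at most $\eta_0$. If $\rho e$ is drawn from $f_0$ instead of $f_1$, it keeps its marginal law and becomes independent of $g$, because $g$ is independent of $\mathcal M$. □

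## III. Simulation Algorithm

The rows are now Gaussian, but the noise $e$ is still heavy-tailed and its law depends on $x$. Being almost independent of the rows, it can be made nearly Gaussian by a random projection. Its variance is then corrected with a second batch of data.

---

**Algorithm 2** Simulation of Gaussian measurements

**Input:** $A$ and $y$ with $m=4JN$; parameters $m_0,\sigma,\omega,\nu,\eta$.
**Output:** $G\in\mathbb R^{m_0\times n}$ and $\theta\in\mathbb R^{m_0}$.

1. Apply Algorithm 1 with $\delta=\nu/2$ and $\eta_0=\eta/(4N)$ to the first $N$ groups. Stack the outputs as $G'\in\mathbb R^{N\times n}$ and $\theta'\in\mathbb R^N$.
2. Let $\hat u$ be the mean of $\bar y^2$ over the other $N$ groups, and set $\hat\tau^2=\nu^2-\frac{\delta^2}{\rho^2}(1+\min\{\hat u,2\})$.
3. Draw a uniformly distributed $U\in\mathbb R^{m_0\times N}$ with orthonormal rows, and $z'\sim N(0,I_{m_0})$.
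4. Return $G=UG'$ and $\theta=U\theta'+\hat\tau z'$.

---

**Theorem 4.** *Assume H with $E[a_i^4]\le\sigma^2$. Let the entries of $w$ be iid., centered and independent of $A$, with known variance $\omega^2\in[0,1]$ and $E[w_j^4]\le\sigma^2$. For $\nu,\eta\in(0,1)$, choose*

$$N=\Big\lceil\frac{C\sigma^2m_0}{\nu^4\eta^2}\Big\rceil,\qquad J=\Big\lceil\frac{C\sigma^2}{\nu^{10}}\log^2\frac N{\nu\eta}\Big\rceil,\qquad m=4JN .$$

*Then Algorithm 2 runs in time polynomial in $m$ and $n$. For every $\|x\|_2\le1$, its output fulfills*

$$d_{TV}\Big((G,\theta),\ \big(G_0,\ G_0x+\sqrt{\omega^2+\nu^2}\,z\big)\Big)\le\eta,$$

*where $G_0\in\mathbb R^{m_0\times n}$ and $z\in\mathbb R^{m_0}$ are independent and standard Gaussian.*

*Proof.* The parameters $d$ and $Q$ are polynomial in $m$, which gives the running time. As $\rho^2\ge\frac34$, we have $\hat\tau^2\ge0$.

First, we compute the moments of $e$. Conditioning on the magnitudes gives $E\langle b,x\rangle^4\le3E(\sum_ix_i^2b_i^2)^2\le6\sigma^2$. Hence $E[\bar y^4]\le C\sigma^2$ and $E[e^4]\le C\sigma^2$. By Theorem 3, a maximal coupling and Cauchy–Schwarz,

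$$|E[e\langle g,x\rangle]|\le C\sigma\sqrt{\eta_0}\le C\sigma/\sqrt N.$$

Let $u=E[\bar y^2]=\|x\|_2^2+\omega^2\le2$. Expanding $E(\langle g,x\rangle+e)^2=(u+\delta^2)/\rho^2$ yields

$$\Big|E[e^2]-\omega^2-\frac{\delta^2}{\rho^2}(1+u)\Big|\le\frac{C\sigma}{\sqrt N}.\tag{8}$$

By Theorem 3, at a cost of $N\eta_0=\eta/4$ in total variation, we may assume that $\theta'=G'x+\mathbf e$, where $\mathbf e$ has iid. entries distributed as $e$ and is independent of $G'$. Then $G=UG'$ is standard Gaussian and independent of $(U,\mathbf e,\hat\tau,z')$, and

$$\theta=Gx+U\mathbf e+\hat\tau z'.$$

It remains to determine the law of $U\mathbf e+\hat\tau z'$. By [15], for $m_0\le N-4$, the first $m_0$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ are within total variation distance $2(m_0+3)/(N-m_0-3)$ of $N(0,I_{m_0})$. Given $(\mathbf e,\hat\tau)$, the noise is therefore within $\eta/4$ of $N(0,vI_{m_0})$, where $v=\|\mathbf e\|_2^2/N+\hat\tau^2$. By (8) and the fourth moment bounds,

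$$E|v-\omega^2-\nu^2|\le C\sigma/\sqrt N .$$

Pinsker's inequality gives $d_{TV}(N(0,vI_{m_0}),N(0,v'I_{m_0}))\le2\sqrt{m_0}\,|v/v'-1|$. Replacing $v$ by $\omega^2+\nu^2$ thus costs at most $C\sigma\sqrt{m_0}/(\nu^2\sqrt N)\le\eta/2$. □

**Remark 5.** *Any procedure can be applied to $(G,\theta)$, for instance message passing, posterior sampling, a test or a confidence interval. Its output has the same law as for $m_0$ Gaussian measurements with noise variance $\omega^2+\nu^2$, up to $\eta$. Conversely, if a task is computationally hard with $m$ measurements for a single law covered by Theorem 4, it is hard in this Gaussian model, up to $\eta$ in the success probability.*

*The additional noise cannot be avoided. One noiseless Gaussian measurement distinguishes all $n$ standard basis vectors, whereas $m$ measurements with entries $\pm1$ distinguish at most $2^m$ of them.*

## IV. Iterative Median-of-Decoders Algorithm

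Many recovery algorithms tolerate arbitrary noise of small norm. For these, the error need not be independent of $G$, and a constant $J$ suffices.

**Definition 6.** *A decoder is a measurable map $\mathsf D(G,\theta,\nu)\in\mathbb R^n$. A matrix $G\in\mathbb R^{m_0\times n}$ is $(\kappa,\beta)$-good for $x$, where $\kappa\ge1$ and $\beta\ge0$, if for all $\theta$ and all $\nu>0$*

$$\|\theta-Gx\|_2\le\nu\sqrt{m_0}\quad\Longrightarrow\quad\|\mathsf D(G,\theta,\nu)-x\|_2\le\kappa\nu+\beta .$$

In this section, $g_i$ is obtained by applying Lemma 1 directly to $\bar b_i$, conditionally on $\mathcal M$ and with $Q=J^2$. We call $g$ the *twin* of $\bar b$, and set

$$\Lambda_J=\max_iE\min\{b_i^2,\,b_i^4/J\}.$$

Under the fourth moment bound, $\Lambda_J\le2\sigma^2/J$. For identically distributed entries with only a finite variance, $\Lambda_J\to0$ by dominated convergence, independently of $n$.

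**Lemma 7.** *Under H, $g\sim N(0,I_n)$ and $E\langle\bar b-g,v\rangle^2\le C\Lambda_J\|v\|_2^2$ for all $v$.*

*Proof.* Given $\mathcal M$, the pairs $(\bar b_i,g_i)$ are independent and centered, and $g_i\sim N(0,1)$. It thus suffices to bound $E(\bar b_i-g_i)^2$.

Let $\alpha_j=|b_i^{(j)}|/\sqrt J$ and $V=\sum_j\alpha_j^2$. By [16], a sum of independent centered variables $Y_j$ with total variance one has squared $W_2$-distance at most $C\sum_jEY_j^4$ from $N(0,1)$. Hence, given $\mathcal M$,

$$W_2^2(\bar b_i,N(0,1))\le C\sum_j\frac{\alpha_j^4}V+2(\sqrt V-1)^2\le C\sum_j\min\{\alpha_j^2,\alpha_j^4\}+C(\sqrt V-1)^2 .$$

The last step is immediate for $V\ge\frac14$. For $V<\frac14$, it follows from $\sum_j\alpha_j^4/V\le V\le(\sqrt V-1)^2$, with $0/0=0$.

The last sum has expectation at most $\Lambda_J$. Split $V=V'+V''$, where $V''$ collects the terms with $\alpha_j>1$. Then $|\sqrt V-1|\le|V'-1|+\sqrt{V''}$ and $E(V'-1)^2\le Var[V']+EV''\le\Lambda_J$. This gives $E(\sqrt V-1)^2\le4\Lambda_J$.

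Finally, $\min\{u,u^2\}\ge u-\frac14$ shows that $Q^{-1/2}=1/J\le\frac43\Lambda_J$. Lemma 1 concludes the proof. □

Let $\psi_M$ denote entry-wise clipping to $[-M,M]$, and fix

$$\gamma=\frac1{12\kappa},\qquad\zeta=\frac\gamma{12},\qquad M=2\sqrt{\log(8/\zeta)} .$$

**Lemma 8.** *Let $B,G\in\mathbb R^{N\times n}$ consist of $N$ independent merged rows and their twins. If $\Lambda_J\le c/\kappa^2$ and $\|v\|_2\le\tau$, then*

$$P\big(\|\psi_{M\tau}(Bv)-Gv\|_2>\zeta\tau\sqrt N\big)\le2e^{-\zeta^2N/(32M^2)} .$$

*Proof.* Assume $\tau=1$. Each entry is bounded in modulus by $Y+Y'$, where

$$Y=|\psi_M(\langle\bar b,v\rangle)-\psi_M(\langle g,v\rangle)|,\qquad Y'=(|\langle g,v\rangle|-M)_+ .$$

We have $Y\le2M$, and $EY^2\le\zeta^2/16$ by Lemma 7. Using $e^u\le1+2u$ on $[0,1]$ for $Y$, and direct integration for $Y'$,

$$Ee^{Y^2/(4M^2)}\le1+\frac{\zeta^2}{32M^2},\qquad Ee^{Y'^2/4}\le1+\sqrt2e^{-M^2/2}\le1+\frac{\zeta^2}{32}.$$

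By Markov's inequality, each of the two sums of squares exceeds $\zeta^2N/4$ with probability at most $e^{-\zeta^2N/(32M^2)}$. □

Given an estimate $x^{(l)}$, Lemma 8 with $v=x-x^{(l)}$ provides an approximation of $Gx$ from which the decoder can compute a better estimate. As in [1], the difficulty is that $v$ has to be independent of the rows.

We round the input of the decoder to a grid. Whatever the earlier iterations did, the next estimate then belongs to a short list determined by $x$ and the current half of the data. This list is independent of the other half.

---

**Algorithm 3** Recovery via an iterative median of decoders

**Input:** $A$ and $y$ with $m=4JKm_0$; a decoder $\mathsf D$; parameters $\kappa,L$.
**Output:** An approximation $\hat x$ of $x$.

1. Split the data into halves $h\in\{0,1\}$. In each, compute $N=Km_0$ merged rows $B^h$, merged measurements $\bar y^h$ and twins $G^h$. Divide them into $K$ blocks of $m_0$ rows.
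2. Set $x^{(0)}=0$. For $l=0,\dots,L-1$, with $\tau=2^{-l}$ and $h=l\bmod2$:
   - Compute $\tilde\theta=G^hx^{(l)}+\psi_{M\tau}(\bar y^h-B^hx^{(l)})$.
   - Round each block $\tilde\theta_k$ to a nearest $\theta_k\in\gamma\tau\mathbb Z^{m_0}$, and set $u_k=\mathsf D(G_k^h,\theta_k,\gamma\tau)$.
   - Let $x^{(l+1)}$ be the first $u_k$ which lies within $2\tau$ of $x^{(l)}$ and within $\tau/3$ of more than half of $u_1,\dots,u_K$. If there is none, set $x^{(l+1)}=x^{(l)}$.
3. Return $\hat x=x^{(L)}$.

---

**Theorem 9.** *Assume H, and let $\|x\|_2\le1$ and $\eta\in(0,1)$. Suppose that a standard Gaussian $m_0\times n$ matrix is $(\kappa,\beta)$-good for $x$ with probability at least $1-q$, where $q\le\frac1{64}$. Let*

$$\Lambda_J\le\frac c{\kappa^2},\qquad K\ge C\kappa^2\log^2(2\kappa)\Big(1+\frac{\log(L/\eta)}{m_0}\Big),\qquad m=4JKm_0 .$$

*Then, with probability at least $1-q-\eta$, simultaneously for all $w\in\mathbb R^m$, the output of Algorithm 3 fulfills*

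$$\|\hat x-x\|_2\le2^{-L}+C\beta+C\kappa\sqrt J\,\frac{\|w\|_2}{\sqrt m}.$$

*Proof.* – **Step I: The lists.** Let $\tau_l=2^{-l}$ and $\mathcal L_0=\{0\}$. For $h=l\bmod2$, let $\mathcal L_{l+1}$ consist of all vectors within $\tau_{l+1}$ of $x$ of the form $\mathsf D(G_k^h,\theta,\gamma\tau_l)$ with

$$k\in[K],\qquad\theta\in\gamma\tau_l\mathbb Z^{m_0},\qquad\|\theta-G_k^hx\|_2\le\gamma\tau_l\sqrt N .$$

Comparing volumes, $|\mathcal L_{l+1}|\le K(7\sqrt K)^{m_0}\le K^{2m_0}$.

The list $\mathcal L_l$ is independent of the half used in iteration $l$. By Lemma 8 and a union bound,

$$\|\psi_{M\tau_l}(B^h(x-u))-G^h(x-u)\|_2\le\zeta\tau_l\sqrt N\qquad\text{for all }l<L,\ u\in\mathcal L_l,\tag{9}$$

except with probability $2LK^{2m_0}e^{-\zeta^2Km_0/(32M^2)}\le\eta$. Moreover, in each half at least $3K/4$ blocks are good, except with probability $2\cdot2^Kq^{K/4}\le q$. Neither event involves $w$, and we assume that both occur.

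– **Step II: Induction.** Let $\tau_*=\max\{12\beta,\|w\|_2/(\zeta\sqrt N)\}$. Suppose that $x^{(l)}\in\mathcal L_l$ and $\tau=\tau_l\ge\tau_*$. Merging does not increase the norm of $w$, and clipping is 1-Lipschitz. Hence (9) gives

$$\|\tilde\theta-G^hx\|_2\le2\zeta\tau\sqrt N\le\tfrac14\gamma\tau\sqrt N .$$

Thus fewer than $K/4$ blocks have an error above $\frac12\gamma\tau\sqrt{m_0}$. Rounding adds at most $\frac12\gamma\tau\sqrt{m_0}$ per block. So more than $K/2$ of the $u_k$ lie within $\kappa\gamma\tau+\beta\le\tau/6$ of $x$, and each of these passes the selection rule.

Conversely, any $u_k$ which passes is within $\tau/3$ of one of them, and hence within $\tau/2$ of $x$. Since every block fulfills $\|\theta_k-G_k^hx\|_2\le\gamma\tau\sqrt N$, we obtain $x^{(l+1)}\in\mathcal L_{l+1}$.

If the induction reaches $L$, the error is at most $2^{-L}$. Otherwise, it stops at some $l$ with $\|x^{(l)}-x\|_2\le\tau_l<\tau_*$. All later iterations together move the estimate by at most $4\tau_l$, so the error is at most $5\tau_*$. Inserting $N=m/(4J)$ concludes the proof. □

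**Remark 10.** *For $\kappa=\mathcal O(1)$, $\beta=0$, $w=0$ and bounded fourth moments, the accuracy $\epsilon$ is reached with*

$$m=\mathcal O\big(\sigma^2(m_0+\log\log\tfrac1\epsilon+\log\tfrac1\eta)\big).$$

*For $s$-sparse signals, iterative hard thresholding and CoSaMP qualify with $m_0=\mathcal O(s\log\frac{en}s+\log\frac1q)$ [17, Ch. 6, 9]. For real matrices, this removes the factor $\log\frac1\epsilon$ from the bound in [1]. The proof uses no property of the decoder beyond Definition 6, and no convexity of the signal model.*

## V. Necessity of the Assumptions

We write $A_i$ for the columns of $A$ and $\mathrm e_i$ for the standard basis vectors. Consider the signals $x=\pm\frac12\mathrm e_1+v$ with $v_1=0$ and $\|v\|_2\le\beta\le\frac12$. A constant number of Gaussian measurements determines the sign with high probability. Likewise, least squares on the first column fulfills Definition 6 with constants $(2,5\beta)$ with high probability. The next result therefore shows that neither Theorem 4 nor Theorem 9 extends, with $m$ independent of $n$, to any law of infinite variance.

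**Proposition 11.** *Let $A$ have iid. entries with infinite second moment, and fix $m$ and $\beta>0$. For all large $n$, every estimator based on $(A,Ax)$ returns the wrong sign with probability at least $0.4$ for one of these signals.*

*Proof.* Draw the sign uniformly and $v_2,\dots,v_n$ iid. from $N(0,\frac{\beta^2}{2n})$, so that $P(\|v\|_2\le\beta)\to1$. Given $A$ and the sign,

$$y\sim N\big(\pm\tfrac12A_1,\tfrac{\beta^2}2\Sigma_n\big),\qquad\Sigma_n=\frac1n\sum_{i\ge2}A_iA_i^\top .$$

For every unit vector $u$, the quantity $E[\langle A_2,u\rangle^2\mathbf 1\{\|A_2\|_2\le B\}]$ increases to infinity with $B$. By compactness, it does so uniformly in $u$. The law of large numbers then gives $\lambda_{\min}(\Sigma_n)\to\infty$ almost surely. Hence the total variation distance between the two conditional laws tends to zero. □

Some dependence on the accuracy is also unavoidable.

**Proposition 12.** *There is a fixed centered law with finite fourth moment such that, for every large $m$, there are $n$, a finite subset $\mathcal X$ of the unit ball of $\mathbb R^n$, and $\epsilon>0$ with $\log\log\frac1\epsilon\le Cm\log m$ for which the following holds.*

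1. *For a suitable decoder, a single Gaussian row is $(1200,0)$-good for all $x\in\mathcal X$ with probability at least $\frac{63}{64}$.*
2. *Given $m$ noiseless measurements with iid. entries of this law, every estimator has an error above $\epsilon$ with probability at least $\frac13$ for some $x\in\mathcal X$.*

*Proof.* Take $P(a_i=t)$ proportional to $(1+|t|)^{-6}$ for $t\in\mathbb Z$. Rescaling to unit variance has no effect on the argument. Let $n=m^{13m}$, $\epsilon=4^{-n}/2$, $v_i=\mathrm e_1-\mathrm e_i/m$ and

$$\mathcal X=\Big\{\sum_{i=2}^nt_i4^{-i}v_i:\ t_i\in\{0,1\}\Big\}.$$

Since $\sqrt{\log n}=o(m)$, a Gaussian row fulfills $|g_1|\ge\frac1{100}$ and $\|g\|_\infty\le\frac m{400}$ with probability at least $\frac{63}{64}$. In that case, $\langle g,v_i\rangle/g_1\in[\frac34,\frac54]$ for all $i$. If $x,x'\in\mathcal X$ first differ in $t_i$, then

$$|\langle g,x-x'\rangle|\ge|g_1|4^{-i}\big(\tfrac34-\tfrac5{12}\big)\ge\|x-x'\|_2/600 .$$

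The decoder returning a best fit in $\mathcal X$ thus proves the first claim.

For the second claim, $\|A_1\|_\infty\le m$ with probability $1-o(1)$. Given such an $A_1$, each other column equals $mA_1$ independently with probability at least $(cm^{-12})^m$. Hence $Av_i=0$ for some $i$ with probability $1-o(1)$.

Draw $x$ uniformly from $\mathcal X$. Flipping this $t_i$ leaves $y$ unchanged and moves $x$ by more than $2\epsilon$. Every estimator therefore fails with probability at least $\frac12-o(1)$. □

## VI. Conclusion

Under Assumption H and a fourth moment bound, the noisy Gaussian model can be simulated efficiently with a polylogarithmic overhead that is independent of the dimension. Guarantees for a fixed signal thus carry over without a new analysis of the algorithm. For decoders which tolerate worst-case noise, finite variance and two batches suffice, at the price of a constant factor and an additive $\log\log\frac1\epsilon$.

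Our constants are large, and the results do not transfer sharp phase transitions. We do not know whether the factor $\log^2m_0$ in Theorem 4 can be removed, or how far Assumption H can be relaxed.

## REFERENCES

[1] "Greedy-type sparse recovery from heavy-tailed measurements," the source paper of this work.

[2] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.

[3] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between restricted isometry properties and sparse recovery conditions," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] L. Liu, T. Li, and C. Caramanis, "High dimensional robust M-estimation: Arbitrary corruption and heavy tails," arXiv:1901.08237, 2019.

[5] K. Zhou, X. Zhang, W. Zhang, and D. Wang, "Two-stage robust sparse gradient methods for regression under heavy-tailed designs," arXiv:2601.05669, 2026.

[6] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, vol. 7, 2018.

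[7] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, 2015.

[8] M. Dereziński, "Algorithmic Gaussianization through sketching: Converting data into sub-gaussian random designs," *Proc. COLT*, 2023.

[9] I. Shomorony and A. S. Avestimehr, "Worst-case additive noise in wireless networks," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] M. Brennan, G. Bresler, and W. Huleihel, "Universality of computational lower bounds for submatrix detection," *Proc. COLT*, 2019.

[11] L. Erdős, S. Péché, J. A. Ramírez, B. Schlein, and H.-T. Yau, "Bulk universality for Wigner matrices," *Comm. Pure Appl. Math.*, vol. 63, 2010.

[12] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *Proc. NeurIPS*, 2015.

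[14] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

[15] P. Diaconis and D. Freedman, "A dozen de Finetti-style results in search of a theory," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.

[16] E. Rio, "Upper bounds for minimal distances in the central limit theorem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
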